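# The number of linearization steps in piecewise-concave minimization over polytopes

Claude

*Autonomous unpublished manuscript*

We ask how many steps a linearization method needs on the maximum of $m$ concave, possibly nonsmooth, functions over a polytope in $\mathbb R^n$. We study a variant of the algorithm of Gaudioso, Giallombardo and Miglionico which keeps the polytope in the subproblem, takes unit steps, and has a proximity weight $\rho\ge0$. Fix $n$, $m$, the number of constraints, the Lipschitz constant and the diameter. We prove that the predicted decrease falls below $\delta$ within $O\big((1+\sqrt{\rho/\delta})\log^n(1/\delta)\big)$ serious steps, whereas the standard estimate is $O(1/\delta)$. If $\rho=0$ and basic solutions of the subproblems are used, the exponent of the logarithm improves to $\min\{n,m-1\}$, and box-constrained instances attain this bound up to a power of $\log\log(1/\delta)$. On each fixed instance the objective values converge finitely or superlinearly, with no regularity assumption. For the original algorithm, we show that steps blocked by the boundary can cause jamming, and we bound the number of the other serious steps.

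*Key words:* Piecewise-concave functions; Minmax problems; Convex-concave procedure; Iteration complexity; Superlinear convergence

*MSC2000 subject classification:* 90C47; 90C26; 90C60

---

## 1. Introduction

This paper is about the problem

$$\min_{x\in X} f(x),\qquad f(x)\triangleq\max_{i\in I}f_i(x),\qquad I=\{1,\dots,m\},\tag{1}$$

under two standing assumptions:

- each component $f_i:\mathbb R^n\to\mathbb R$ is concave, and $L>0$ bounds the norms of its supergradients at the points of $X$;
- $X=\{x \mid Cx\le b\}$ is a polytope of diameter at most $D$, and $C$ has $p$ rows, all nonzero.

Passing to the affine hull, we may also assume that $X$ has interior points. As in [7], we call (1) the Piecewise Concave Problem (PCP). Such objectives go back to Zangwill [20]. They can express binary constraints, and they occur in two-stage robust optimization [7].

Gaudioso, Giallombardo and Miglionico [7] seek stationary points of PCP with an algorithm called PCLM. It linearizes a few components at the current point and minimizes the resulting model, plus a proximity term, over the tangent cone. It accepts a step (a *serious step*) when $f$ does not exceed the model there, and it stops when the predicted decrease is below a tolerance $\delta$. The analysis credits each serious step with a decrease of order $\delta$, which allows order $1/\delta$ steps. We ask how many steps can really occur.

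The method belongs to an old family. Successive linearization of concave constraints was studied by Rosen [15] and Meyer [13], and it is now a special case of the convex-concave procedure [10]. The general estimate for that procedure is again $O(1/\delta)$ [19]. The same order is known for the predicted decrease of prox-linear methods with smooth components [4, 6]. For one concave component, linearization moves between vertices and terminates finitely [11]. We know of no better global estimate for general $m$, even in the plane.

Asymptotic results in this area rest on further hypotheses. Convergence of the iterates is proved in [2] for smooth semialgebraic or tame data. Fast local convergence is obtained from strong uniqueness [8], from sharpness [3, 5], or from regularity conditions at the limit point [12]. An exception is the one-dimensional Newton–Dinkelbach iteration, which is superlinear without differentiability [16].

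We answer the question for a variant of PCLM, called LM, which has the constraints of $X$ in its subproblem and a proximity weight $\rho\ge0$. In the following summary $n,m,p,L,D$ are fixed.

- LM makes $O\big((1+\sqrt{\rho/\delta})\log^n(1/\delta)\big)$ serious steps (Theorem 1).
- For $\rho=0$, with basic solutions of the subproblems, the worst case is $(\log(1/\delta))^{\min\{n,m-1\}+o(1)}$ (Theorem 1 and Corollary 1).
- With $\delta=0$, either LM stops at a stationary point or its values converge Q-superlinearly. For $\rho>0$ the iterates also converge (Theorem 2).
- PCLM itself may never stop (Example 1). However, only $O(\delta^{-1/2}\log^{\min\{n,m-1\}}(1/\delta))$ of its serious steps are not blocked by the boundary (Proposition 1).

The upper bounds come from following the multipliers of the subproblems. By concavity, the multipliers of one step give an inequality at every earlier iterate, so they can seldom recur, even approximately. The starting point is close to Ueing's observation [17] that stationary points of reverse convex programs solve convex programs with reversed inequalities. One step of our count adapts Radzik's product argument for the Newton–Dinkelbach method [14]. The lower bound nests one-dimensional iterations in the spirit of Klee and Minty [9] and of deformed products [1].

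We describe LM in §2, bound its steps in §3, and construct the slow instances in §4. We return to PCLM in §5 and conclude in §6.

## 2. Linearization steps for PCP

Let $I(x)\triangleq\{i\in I\mid f_i(x)=f(x)\}$, and let $\partial f_i(x)$ be the set of supergradients of $f_i$ at $x$. For $x\in X$ define the slacks

$$\epsilon_i(x)\triangleq f(x)-f_i(x),\qquad s(x)\triangleq b-Cx,\qquad e(x)\triangleq(\epsilon(x),s(x))\in\mathbb R^{m+p}_+ .$$

We scale the constraints so that $\max_X s_r=LD$ for every row $r$. This affects only the analysis.

A point $y\in X$ is *stationary* if there are $g_i\in\partial f_i(y)$ and $u=(\lambda,\mu)\in\mathbb R^{m+p}_+$ such that

$$\sum_i\lambda_i=1,\qquad \sum_i\lambda_ig_i+C^\top\mu=0,\qquad u^\top e(y)=0 .$$

Take a stability center $y\in X$, a *bundle* $J\subseteq I$ which meets $I(y)$, and $g_i\in\partial f_i(y)$ for $i\in J$. The subproblem is

$$\min_{d,v}\Big\{v+\frac\rho2\|d\|^2\ \Big|\ v\ge g_i^\top d-\epsilon_i(y)\ \ (i\in J),\quad y+d\in X\Big\}.\tag{2}$$

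For a solution $(d,v)$, we call $\gamma\triangleq-v$ the *predicted decrease*.

**Lemma 1.** *Let $(d,v)$ solve (2). There is $u=(\lambda,\mu)\ge0$, with $\lambda$ supported on $J$ and $\sum_i\lambda_i=1$, such that*

$$\sum_{i\in J}\lambda_ig_i+C^\top\mu=-\rho d,\tag{3}$$

$$\gamma=\rho\|d\|^2+u^\top e(y)\le LD,\tag{4}$$

$$u^\top e(x)\ge f(x)-f(y)+\gamma-D\sqrt{\rho\gamma}\qquad\forall x\in X.\tag{5}$$

*Moreover, $u$ has at most $n+1$ nonzero entries, its largest entry lies in $[\frac1{n+1},2]$, and $e_i(y)\le2LD$ whenever $u_i>0$.*

*Proof.* The optimality conditions express $(-\rho d,1)$ as a nonnegative combination of the vectors $(g_i,1)$ and $(c^{(r)},0)$ of the constraints tight at $(d,v)$, where $c^{(r)\top}$ is row $r$ of $C$. By Carathéodory's theorem, $n+1$ of them suffice. This defines $u$ and gives (3). Some $\lambda_i$ is at least $1/(n+1)$.

Put $\bar g=\sum_i\lambda_ig_i$. Complementarity and (3) give

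$$v=\bar g^\top d-\lambda^\top\epsilon(y),\qquad \mu^\top s(x)=(\bar g+\rho d)^\top(x-y-d).\tag{6}$$

Taking $x=y$ yields the equality in (4). Since $J$ meets $I(y)$, we have $\gamma\le L\|d\|\le LD$, and hence $\rho\|d\|\le L$.

By concavity,

$$f(x)-\lambda^\top\epsilon(x)=\sum_i\lambda_if_i(x)\le f(y)-\gamma+\bar g^\top(x-y-d).$$

Subtracting the second identity of (6), we obtain

$$f(x)-u^\top e(x)\le f(y)-\gamma-\rho d^\top(x-y-d).$$

This implies (5), because $\rho\|d\|\le\sqrt{\rho\gamma}$ and $\|x-y-d\|\le D$.

Finally, (6) gives $\mu^\top s(x)\le2LD$ on $X$, so $\mu_r\le2$ by our scaling. If $\lambda_i>0$, then $\epsilon_i(y)=g_i^\top d+\gamma\le2LD$. Every $s_r(y)$ is at most $LD$. $\square$

---

**Algorithm 1** LM

**Input:** a point $y\in X$, a tolerance $\delta\ge0$, a weight $\rho\ge0$

1. Choose $J\subseteq I$ meeting $I(y)$, and $g_i\in\partial f_i(y)$ for $i\in J$. ▷ New bundle
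2. Find a solution $(d,v)$ of (2) and put $\gamma=-v$.
3. **If** $\gamma<\delta$ or $\gamma=0$, return $y$. ▷ Stopping test
4. **If** $f(y+d)\le f(y)-\gamma$, replace $y$ by $y+d$ and **go to 1**. ▷ Serious step
5. Add some $i\in I(y+d)$ to $J$, choose $g_i\in\partial f_i(y)$, and **go to 2**. ▷ Null step

---

**Remark 1.** As in [7, Lemma 1], the index added at Step 5 is new. Indeed, $i\in J\cap I(y+d)$ would give $f(y+d)\le f_i(y)+g_i^\top d\le f(y)-\gamma$. Thus at most $m$ subproblems are solved at each center, and it is enough to count serious steps.

**Remark 2.** Starting each bundle with one index is the rule of [7]. Choosing $J=I$ gives the prox-linear method if $\rho>0$. If $\rho=0$, it gives the convex-concave procedure for $\min\{z\mid f_i(x)\le z\ (i\in I),\ x\in X\}$. Our results on LM cover all these choices.

**Remark 3.** Let $\delta>0$ and $\rho\le1$. By (3) and (4), the returned point satisfies

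$$\Big\|\sum_{i\in J}\lambda_ig_i+C^\top\mu\Big\|^2+u^\top e(y)<\delta .$$

So a small weight gives the same guarantee of approximate stationarity as the weight $1$.

## 3. Termination properties of LM

Serious step $k=0,1,\dots$ leads from $y_k$ to $y_{k+1}=y_k+d_k$, with predicted decrease $\gamma_k$. By Step 4,

$$f(y_j)-f(y_k)\ge\sum_{j\le l<k}\gamma_l\qquad(j<k).\tag{7}$$

We first isolate the counting argument. The constants $c,c_0,c_1,c_2$ in this section are absolute.

**Lemma 2.** *Let $q\ge1$ be an integer, $0<\delta\le H$, $\omega\ge0$, and $\Lambda=\log_2((q+1)H/\delta)$. Consider a finite sequence of triples $(\gamma_k,u^k,e^k)\in[\delta,H]\times\mathbb R^M_+\times\mathbb R^M_+$ such that:*

*(i) $u^k$ has at most $q+1$ nonzero entries, the largest lies in $[\frac1{q+1},2]$, and $e^k_i\le2H$ whenever $u^k_i>0$;*

*(ii) $u^{k\top}e^k\le\gamma_k$;*

*(iii) $u^{k\top}e^j\ge\sum_{j\le l<k}\gamma_l-\max\{0,\sqrt{\omega\gamma_k}-\gamma_k\}$ whenever $j<k$.*

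*Then the sequence has at most $c_0^{\,q}M^{q+1}(1+\sqrt{\omega/\delta})\Lambda^q$ terms.*

*Proof.* Put $\zeta=\delta/(14(q+1)H)$. Let $\hat u^k_i=\max\{u^k_i,\zeta\}$ on the support of $u^k$, and $\hat u^k_i=0$ elsewhere. Then

$$\hat u^{k\top}e^k\le\gamma_k+\delta/7\le\tfrac87\gamma_k .$$

Call the intervals $[\zeta(7/6)^l,\zeta(7/6)^{l+1})$, $l=0,1,\dots$, *bins*. At most $c_1\Lambda$ bins meet $[\zeta,2]$, and at most $c_1q$ meet $[\frac1{q+1},2]$.

For each $k$, mark a position where $u^k$ is largest. Call the first unmarked position of the support *free*, and let $w_k$ be the entry of $\hat u^k$ there. If there is no such position, put $w_k=1$. The *type* of $k$ consists of the support, the marked position, and the bins of all nonzero entries of $\hat u^k$ except the free one. The *full type* also includes the bin of $w_k$. The number of types is at most

$$M^{q+1}(q+1)\,c_1q\,(c_1\Lambda)^{q-1},$$

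and each type contains at most $c_1\Lambda$ full types.

If $j$ and $k$ have the same type, then $u^k\le\frac76\max\{1,w_k/w_j\}\,\hat u^j$. Hence

$$u^{k\top}e^j\le\tfrac43\max\{1,w_k/w_j\}\,\gamma_j .\tag{8}$$

If they have the same full type, then $u^k\le\frac76\hat u^j$, and so

$$u^{k\top}e^j\le\tfrac43\gamma_j .\tag{9}$$

*Terms with $\gamma_k\ge\omega$.* Keep only such terms of one type, and renumber them $1,\dots,T$. Condition (iii) remains true, and its last term is zero. For $j<T$ let $\beta_j=\gamma_{j+1}/\gamma_j$, and let $P=\{j<T\mid\beta_j\ge\frac12\}$.

For $j\in P$ and $k\ge j+2$, (iii) and (8) give $1+\beta_j\le\frac43\max\{1,w_k/w_j\}$. Since $1+\beta_j>\frac43$, it follows that

$$w_k/w_j\ge\tfrac34(1+\beta_j).$$

Apply this to consecutive even elements of $P$. The ratios $w_k/w_j$ telescope to at most $2/\zeta$, and the factor $\frac34(1+\beta_j)$ of the last even element is at most $2H/\delta$. The odd elements are treated in the same way. With $Q=4H/(\zeta\delta)$, we obtain

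$$\prod_{j\in P}\tfrac34(1+\beta_j)\le Q^2 .$$

Now $\big(\frac34(1+\beta)\big)^2\ge2\beta$ for every $\beta\ge0$, while $1\ge2\beta_j$ for $j\notin P$. Therefore

$$Q^4\ge\prod_{j<T}2\beta_j=2^{T-1}\frac{\gamma_T}{\gamma_1}\ge2^{T-1}\frac\delta H .$$

Thus $T\le c_2\Lambda$.

*Terms with $\gamma_k<\omega$.* Fix a full type and a number $g=2^l\delta<\omega$, with $l\ge0$ an integer. Suppose that $T$ terms of this full type have $g\le\gamma_k<2g$. If $T\ge2$, then (iii) and (9), applied to the first and the last of them, give

$$(T-1)g\le\tfrac83g+\sqrt{2\omega g}.$$

So $T\le6\sqrt{\omega/g}$, and this also holds for $T\le1$. Summing over $l$ gives at most $21\sqrt{\omega/\delta}$ terms for each full type.

Multiplying the two estimates by the numbers of types and of full types, respectively, proves the lemma. $\square$

**Theorem 1.** *Let $0<\delta\le LD$ and $\Lambda=\log_2((n+1)LD/\delta)$.*

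*(a) For every $\rho\ge0$, the number of serious steps of LM is at most*

$$c^{\,n}(m+p)^{n+1}\big(1+D\sqrt{\rho/\delta}\big)\Lambda^n .$$

*(b) Suppose that $\rho=0$, that Step 2 always returns a basic solution (a vertex of the feasible set of (2)), and that $|J|\le\bar m$ at every serious step. With $q=\min\{n,\bar m-1\}$, the number of serious steps is at most*

$$c^{\,q}(m+p)^{n+1}\Lambda^{q}.$$

*One may always take $\bar m=m$.*

*Proof.* (a) Consider any finite initial sequence of serious steps. Let $u^k$ be given by Lemma 1, and let $e^k=e(y_k)$. By Lemma 1 and (7), Lemma 2 applies with $q=n$, $M=m+p$, $H=LD$ and $\omega=\rho D^2$.

(b) At a basic solution of (2), $n+1$ linearly independent constraints are tight. At a serious step, at most $\bar m$ of them come from $J$. Hence every $y_k$ with $k\ge1$ lies on a face of $X$ of dimension at most $q$. A vertex is visited at most once, since $f$ decreases strictly.

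Fix a face $F$ of dimension $q'\in\{1,\dots,q\}$, and consider the serious steps which start in $F$. For each of them, solve (2) again with $F$ in place of $X$. This auxiliary problem has a predicted decrease $\gamma_k'\in[0,\gamma_k]$.

Apply Lemma 1 to the auxiliary problem in the affine hull of $F$. There, supergradients are replaced by their projections, inequalities constant on $F$ are dropped, and the others are rescaled. The bounds $L$ and $D$ remain valid. Write $e_F$ for the resulting slack vector. We obtain vectors $u^k$ which satisfy (i) with $q'$ in place of $q$, and

$$u^{k\top}e_F(y_k)=\gamma'_k\le\gamma_k,\qquad u^{k\top}e_F(y_j)\ge f(y_j)-f(y_k)\quad(y_j\in F).$$

By (7) and Lemma 2 with $\omega=0$, at most $c_0^{\,q'}(m+p)^{q'+1}\Lambda^{q'}$ serious steps start in $F$. There are at most $p^{\,n-q'}$ faces of dimension $q'$. Summing over all faces of dimension at most $q$, and adding the first step, gives the bound. $\square$

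Part (b) shows that small bundles, which [7] favors for reasons of economy, also limit the power of the logarithm.

Theorem 1 is uniform over the instances. On a single instance the final phase is faster.

**Theorem 2.** *Run LM with $\delta=0$ and any $\rho\ge0$. If it stops, it returns a stationary point. Otherwise every cluster point of $\{y_k\}$ is stationary, and the values $f(y_k)$ decrease to a limit $f_*$ with*

$$\lim_{k\to\infty}\frac{f(y_{k+1})-f_*}{f(y_k)-f_*}=0 .\tag{10}$$

*If also $\rho>0$, then $\{y_k\}$ converges R-superlinearly.*

*Proof.* If $\gamma=0$, then (3) and (4) show that $y$ is stationary. Suppose that LM does not stop. Then $f(y_k)$ decreases strictly to some $f_*$, and $\gamma_k\to0$. Let $u^k\in[0,2]^{m+p}$ be given by Lemma 1. By (4), $\rho d_k\to0$ and $u^{k\top}e(y_k)\to0$. The multipliers and supergradients are bounded, and the maps $\partial f_i$ have closed graphs. Passing to the limit in (3) along subsequences shows that cluster points are stationary.

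Every subsequence has a further subsequence along which $u^k$ tends to some $u^*$. It suffices to prove (10) along the latter. Taking limits in (5) gives

$$u^{*\top}e(x)\ge f(x)-f_*\qquad\forall x\in X .$$

Fix $\alpha\in(0,1)$. Far enough along the subsequence, $u^k\ge\alpha u^*$ componentwise. Since $e(y_k)\ge0$,

$$f(y_k)-f(y_{k+1})\ge\gamma_k\ge u^{k\top}e(y_k)\ge\alpha\,u^{*\top}e(y_k)\ge\alpha\,(f(y_k)-f_*).$$

Letting $\alpha\to1$ proves (10).

If $\rho>0$, then $\|d_k\|\le\sqrt{(f(y_k)-f_*)/\rho}$ by (4). With (10), this gives

$$\sum_{l\ge k}\|d_l\|\le(1+o(1))\sqrt{(f(y_k)-f_*)/\rho},$$

which proves the last claim. $\square$

**Remark 4.** Theorem 2 cannot be strengthened to an order larger than one. Take any summable sequence $r_k\in(0,1)$. Let $E_0=1$, $E_{k+1}=r_kE_k$ and $a_{k+1}=(1-r_k)a_k$, with $a_0$ chosen so that $a_k\downarrow2$. On $X=[-1,1]$ put

$$f_1(x)=-x,\qquad f_2(x)=-x+\inf_{j\ge0} a_j(x+E_{j+1}).$$

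At $x=-E_k$, term $k$ of the infimum equals $-a_{k+1}E_k$. Earlier terms are nonnegative, term $k+1$ is larger than term $k$, and all later terms are at least $-a_{k+2}E_k$. So only term $k$ matters near $-E_k$. Since $f_2(1)>f_1(1)$, the bundle $\{1\}$ gives a null step when $\rho=0$. Hence LM with $\rho=0$ and $y_0=-1$ produces $y_k=-E_k$, and the ratios in (10) are exactly $r_k$. One may take, for example, $r_k=(k+2)^{-2}$.

## 4. Worst-case instances

We now show that the powers of $\Lambda$ in Theorem 1 cannot be lowered. By Theorem 2, the instances have to depend on the tolerance.

**Theorem 3.** *For all integers $n\ge1$ and $N\ge2$ there are an instance of PCP with $n+1$ piecewise-affine components on a box in $\mathbb R^n$, a starting point, and a tolerance $\delta>0$ with*

$$\log_2(LD/\delta)\le11\,nN\log_2(2N),$$

*on which LM makes at least $N^n-1$ serious steps for every $\rho\in[0,\delta/D^2]$. This holds for all choices of bundles, supergradients and subproblem solutions.*

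The iterates will count in base $N$. Coordinate $i$ advances as long as coordinate $i+1$ advances. When coordinate $i+1$ reaches its last value, coordinate $i$ gains one unit and all later coordinates return to zero.

**The points.** Put

$$B=(2N)^n,\qquad R=B^4,\qquad\theta=\frac1{2nB},\qquad\psi(s)=s+\frac{s^2}B,\qquad K_i=N^{n+1-i}.$$

Start from $\xi_{n+1}(0)=0$. For $i=n,\dots,1$, let $T_i=1+\psi(\xi_{i+1}(K_{i+1}-1))$ and define $\xi_i$ on $\{0,\dots,K_i\}$ by

$$\xi_i(aK_{i+1}+\tau')=aT_i+\psi(\xi_{i+1}(\tau')),\qquad 0\le\tau'<K_{i+1}.$$

On $[0,B]$ we have $1\le\psi'\le3$ and $\psi(s)\le2s$. Downward induction on $i$ therefore gives

$$\xi_i(0)=0,\qquad\xi_i(\tau+1)-\xi_i(\tau)\ge1,\qquad\xi_i(K_i)=NT_i\le(2N)^{n+1-i}\le B .$$

The increment equals $1$ when $K_{i+1}$ divides $\tau+1$. Define

$$y_k=\big(\xi_i(k\bmod K_i)\big)_{i=1}^n\quad(0\le k<N^n),\qquad X=\prod_{i=1}^n[0,U_i],\quad U_i=4^{n+1-i}B .$$

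**The components.** Let $1\le i\le n$, and write $\tau=aK_{i+1}+\tau'$ with $0\le a<N$ and $0\le\tau'<K_{i+1}$. We attach to $(i,\tau)$ an affine function and a *level*.

If $\tau'<K_{i+1}-1$, put $s=\xi_{i+1}(\tau')$ and $s^+=\xi_{i+1}(\tau'+1)$. The level is $\ell_i(\tau)=2a$, and

$$A_{i,\tau}(x)=\xi_i(\tau+1)-x_i+\psi'(s)(x_{i+1}-s^+).\tag{11}$$

If $\tau'=K_{i+1}-1$, as is always the case for $i=n$, the level is $\ell_i(\tau)=2a+1$, and

$$A_{i,\tau}(x)=\xi_i(\tau+1)-x_i-\theta\sum_{l>i}x_l .\tag{12}$$

The value $A_{i,\tau}(y_\tau)$ equals $(s^+-s)^2/B$ in case (11), and is at least $1/2$ in case (12). In both cases it is at least $1/B$. Set

$$W_{i,\tau}(x)=R^{\,2N-\ell_i(\tau)}\,\frac{A_{i,\tau}(x)}{A_{i,\tau}(y_\tau)},\qquad\varphi_i(x)=\max_{0\le\tau<K_i}W_{i,\tau}(x).$$

The concave components, indexed here from $0$ to $n$, are

$$f_0(x)=-x_1,\qquad f_i(x)=-x_1-\varphi_i(x)\quad(1\le i\le n).$$

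**Lemma 3.** *(a) If $\nu=k\bmod K_i$, then $\varphi_i=W_{i,\nu}$ near $y_k$, and $\varphi_i(y_k)\ge R$.*

*(b) If $x\in X$ and $x_i=U_i$, then $\varphi_i(x)<0$.*

*Proof.* (a) The functions $W_{i,\tau}$ involve only $x_i,\dots,x_n$, and $y_k$ agrees with $y_\nu$ in these coordinates. We have $W_{i,\nu}(y_\nu)=R^{2N-\ell_i(\nu)}\ge R$. It remains to show that $W_{i,\tau}(y_\nu)$ is strictly smaller for $\tau\ne\nu$.

Write $\nu=a'K_{i+1}+\nu'$ with $0\le\nu'<K_{i+1}$, and let $r=\xi_{i+1}(\nu')$. For a function of the form (11),

$$A_{i,\tau}(y_\nu)=(a-a')T_i+\frac{(s^+-s)^2-(r-s)^2}{B}.\tag{13}$$

Suppose that $\ell_i(\tau)=\ell_i(\nu)$. Then (13) applies with $a=a'$ and $r\ne s$. Hence $A_{i,\tau}(y_\nu)<A_{i,\tau}(y_\tau)$, as required.

Suppose that $\ell_i(\tau)<\ell_i(\nu)$. We claim that $A_{i,\tau}(y_\nu)\le0$. For the form (12), this follows from $\nu\ge\tau+1$. For the form (11) with $a'=a$, we have $\nu'=K_{i+1}-1$, so $r\ge s^+$ in (13). For the form (11) with $a'>a$, it follows from (13) and $(s^+-s)^2/B\le\psi(s^+)<T_i$.

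Suppose finally that $\ell_i(\tau)>\ell_i(\nu)$. Since $A_{i,\tau}(y_\nu)\le4B$, we get

$$W_{i,\tau}(y_\nu)\le4B^2R^{\,2N-\ell_i(\nu)-1}<W_{i,\nu}(y_\nu).$$

(b) At such a point, (11) is at most $B-U_i+3U_{i+1}<0$, and (12) is at most $B-U_i<0$. $\square$

*Proof of Theorem 3.* Start at $y_0=0$, and take $\delta=1/2$ and $D=\operatorname{diam}X$. Since $B\ge4^n$, we have $U_1\le D\le2U_1\le2B^2$. The gradients of the $A_{i,\tau}$ have norm at most $4$, so $L=5BR^{2N}$ is a valid bound. Thus

$$LD/\delta\le20B^{8N+3}\le B^{11N},$$

which is the stated estimate. The proximity term is Lipschitz on $X$ with constant

$$\rho D\le\frac1{2U_1}<\frac\theta{\sqrt n}.\tag{14}$$

Let the center be $y=y_k$ with $k<N^n-1$, and put $z=y_{k+1}$. By Remark 1, it suffices to prove that LM does not stop at $y$ and that any serious step from $y$ leads to $z$.

Write $A_i$ and $W_i$ for the functions with $\tau=k\bmod K_i$. Let $h$ be the largest index such that $K_h$ does not divide $k+1$. Then $z_l=0$ and $A_l(z)>0$ for $l>h$. Moreover, for some $\kappa_i\in[1,3]$,

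$$\begin{aligned}A_i(x)&=(z_i-x_i)-\kappa_i(z_{i+1}-x_{i+1})\qquad(i<h),\\ A_h(x)&=z_h-x_h-\theta\sum_{l>h}x_l .\end{aligned}\tag{15}$$

By Lemma 3(a), all components are differentiable at $y$ and $I(y)=\{0\}$. Hence $0\in J$. In the variable $x=y+d$, subproblem (2) minimizes over $X$ the function

$$G(x)=-x_1+V(x)+\frac\rho2\|x-y\|^2,$$

where $V(x)$ is the largest of $0$ and the numbers $-W_i(x)$, $i\in J\setminus\{0\}$. Note that $V(z)=0$. Let $x$ be a minimizer.

First, $V(x)=0$. Otherwise replace $x$ by $x+t(y-x)$ for a small $t>0$. Since $W_i(y)\ge R$, this lowers $V$ by at least $tR$. It raises $-x_1$ by at most $tU_1<tR$ and does not raise the proximity term, a contradiction.

Second, LM does not stop. The inequality $G(x)\le G(z)$ gives $x_1\ge z_1-\rho D^2/2\ge z_1-\frac14$. The first coordinate of $y$ is at most $z_1-1$, so $\gamma\ge\frac34>\delta$.

Now suppose that the step is serious. Then $f(x)\le-x_1$, so $\varphi_i(x)\ge0$ for all $i$. By Lemma 3(b), $x_i<U_i$ for all $i$.

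We claim that $J$ contains $1,\dots,h$. Suppose that it omits some $j\le h$. Define $w$ by $w_j=1$, $w_i=\kappa_iw_{i+1}$ for $i<j$, and $w_i=0$ for $i>j$. This is a feasible direction at $x$, and every $A_i$ with $i\ne j$ is constant along it. As $w_1\ge\|w\|/\sqrt n$, inequality (14) shows that $G$ decreases along $w$. This contradiction proves the claim.

Consequently $A_i(x)\ge0$ for $i\le h$. Put $\pi_1=1$ and $\pi_{i+1}=\kappa_i\pi_i$. Summing (15) gives

$$\pi_j(z_j-x_j)=\sum_{i=j}^h\pi_iA_i(x)+\pi_h\theta\sum_{l>h}x_l\qquad(1\le j\le h).$$

All terms on the right are nonnegative, and all $\pi_j\ge1$. Hence $0\le z_j-x_j\le z_1-x_1$ for $j\le h$, and $0\le\theta x_l\le z_1-x_1$ for $l>h$. It follows that $z_1-x_1\ge\theta\|x-z\|/\sqrt n$, and therefore

$$0\ge G(x)-G(z)\ge\Big(\frac\theta{\sqrt n}-\rho D\Big)\|x-z\| .$$

By (14), $x=z$. $\square$

**Corollary 1.** *Fix $n\ge1$, $m\ge2$ and $p\ge2n$, and let $q=\min\{n,m-1\}$. Consider LM with $\rho=0$ and basic solutions. Let $K(\Gamma)$ be its largest number of serious steps over all runs on instances in $\mathbb R^n$ with $m$ components, at most $p$ constraints, and $\log_2(LD/\delta)\le\Gamma$. There are $c',c''>0$, depending only on $n,m,p$, such that for all large $\Gamma$*

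$$c'\Big(\frac\Gamma{\log\Gamma}\Big)^{q}\le K(\Gamma)\le c''\,\Gamma^{q}.$$

*Proof.* The upper bound is Theorem 1(b); no serious step occurs if $\delta>LD$. For the lower bound, take the instance of Theorem 3 in dimension $q$. Add $n-q$ unused variables ranging in $[0,1]$, and $m-q-1$ copies of $f_0-1$. Neither addition affects the first $q$ coordinates of the run, and $D$ grows by a factor of at most $\sqrt n$. We can therefore choose $N$ of order $\Gamma/\log\Gamma$. $\square$

**Remark 5.** The lower bound does not rely on nonsmooth components. Convolution with a smooth symmetric probability kernel of small support preserves concavity, the bound $L$, and both parts of Lemma 3. Also, $N=2$ gives $2^n-1$ steps with $LD/\delta\le2^{44n}$. Thus there is no bound polynomial in $n,m,p$ and $\log(LD/\delta)$.

**Remark 6.** The term $D\sqrt{\rho/\delta}$ in Theorem 1(a) is needed. For $\rho>0$ and $f(x)=-\sqrt{\rho\delta}\,x$ on $[0,D]$, LM started at $0$ makes $\lfloor D\sqrt{\rho/\delta}\rfloor$ serious steps of length $\sqrt{\delta/\rho}$.

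## 5. The tangent-cone algorithm

PCLM solves (2) with $\rho=1$, and with $y+d\in X$ replaced by the condition that $d$ lie in the tangent cone of $X$ at $y$. It has parameters $\delta>0$, $\eta>0$ and $\sigma\in(0,1)$. Its first trial step size is $t=\min\{1,t_{\max}\}$, where $t_{\max}$ is the largest feasible one. A trial point is accepted if $f$ does not exceed the piecewise-affine model there. Otherwise $t$ is multiplied by $\sigma$ if $t\|d\|>\eta$, and a null step is made if $t\|d\|\le\eta$.

Call a serious step *blocked* if its step size is $t_{\max}<1$. The termination proof of [7, Theorem 1] needs a positive lower bound on the step sizes, and blocked steps need not have one. They can cause jamming of the kind described by Wolfe [18], so that theorem does not hold as stated. This is our reason for keeping $X$ in (2).

**Example 1.** Let $X=[0,3]^3$ and $y_k=(a_k,w_k)$, where $w_k=2-2^{-k}$, and $a_k$ is $(4^{-k-2},0)$ for even $k$ and $(0,4^{-k-2})$ for odd $k$. Put

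$$t_k=\frac{2^{-k-1}}{w_k},\qquad d_k=\frac{y_{k+1}-y_k}{t_k},\qquad f(x)=\inf_{j\ge0}\Big\{-\frac{w_j^2}2-d_j^\top(x-y_j)\Big\}.$$

The third entry of $d_j$ is $w_j$, and its first two entries form a vector of norm at most $1/2$. Thus $f$ is a finite concave function, and we take $m=1$.

For $j\ne k$ let $l=\min\{j,k\}$. At $y_k$, term $j$ of the infimum exceeds term $k$ by at least

$$\tfrac12(w_k-w_j)^2-\tfrac12\|a_k-a_j\|\ge\frac{4^{-l}}8-\frac{4^{-l}}{16}\ge4^{-k-2}.$$

So $f$ is affine near $y_k$, with gradient $-d_k$. The direction $d_k$ is feasible, hence PCLM selects it, with $\gamma=\|d_k\|^2\ge1$. We have $t_{\max}=t_k<1$, and concavity ensures that $y_{k+1}$ is accepted.

For $\delta\le1$, PCLM started at $y_0$ therefore never stops. The limit $(0,0,2)$ is not stationary, because every supergradient of $f$ has third entry at most $-1$.

The other serious steps of PCLM obey a bound like that of Theorem 1.

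**Proposition 1.** *Fix $n,m,p,L,D,\eta,\sigma$, and let $q=\min\{n,m-1\}$. As $\delta\to0$, the number of serious steps of PCLM which are not blocked is $O(\delta^{-1/2}\log^q(1/\delta))$, uniformly over the instances.*

*Proof.* Choose multipliers $(\lambda^k,\mu^k)$ with at most $n+1$ nonzero entries, as in Lemma 1. Now $\mu^k$ is supported on constraints active at $y_k$. Equation (3) holds with $\rho=1$, and

$$\gamma_k=\|d_k\|^2+\lambda^{k\top}\epsilon(y_k)\le L\|d_k\| .$$

Hence $\|d_k\|\le L$ and $\gamma_k\le L^2$, and $\epsilon_i(y_k)\le2L^2$ whenever $\lambda^k_i>0$.

If $\mu^j$ and $\mu^k$ have the same support, then $\mu^{k\top}C(y_j-y_k)=0$. Concavity and (3) then give

$$\lambda^{k\top}\epsilon(y_j)\ge f(y_j)-f(y_k)-D\sqrt{\gamma_k}.\tag{16}$$

The triples $(\gamma_k,\lambda^k,\epsilon(y_k))$ satisfy (i) and (ii) of Lemma 2 with $H=L^2$. These were the only conditions used to define full types and to prove (9). For $m=1$ there is one full type, and (9) is trivial.

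Group the serious steps by the support of $\mu^k$ and the full type of $\lambda^k$. There are $O(\log^q(1/\delta))$ groups. Within one group, consider any finite set of steps with $g\le\gamma_k<2g$, where $g=2^l\delta$. By convexity of the model, a step of size $t_k\le1$ lowers $f$ by at least $t_kg$. Applying (9) and (16) to the first and the last of these steps gives

$$\sum t_k\le1+\tfrac83+D\sqrt{2/g}.$$

Summing over the $O(\log(1/\delta))$ values of $l$ and over the groups, we find that all step sizes add up to $O(\delta^{-1/2}\log^q(1/\delta))$. A step which is not blocked has $t_k=1$ or $t_k>\sigma\eta/L$, and the claim follows. $\square$

The linear function of Remark 6, with $\rho=1$, shows that the power $\delta^{-1/2}$ cannot be improved for PCLM either.

## 6. Conclusions

For PCP in fixed dimension, the usual $O(1/\delta)$ estimate greatly overstates the number of linearization steps. With the other parameters fixed, a constant positive proximity weight makes the worst case of LM equal to $\delta^{-1/2}$ up to logarithmic factors. A weight of at most $\delta/D^2$ makes it polylogarithmic. With weight zero and basic solutions, the exponent of the logarithm is exactly $\min\{n,m-1\}$. For every weight, the values on a fixed instance converge finitely or superlinearly.

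Two gaps remain. The bounds of Corollary 1 differ by a power of $\log\log(1/\delta)$, and we have not determined the best dependence of the constants on $m$ and $p$.
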